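# The effective length of two unequal texts with heavy-tailed word frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vocabularies are usually compared through texts of different lengths $N\le M$. We determine how much the best possible estimator of the generalized Jensen-Shannon divergence of order $\alpha$ gains from the longer text. We assume independently drawn words, a Zipf exponent $\gamma>1$, and $0<s<1/2$, where $s=\alpha-1/\gamma$. Suppose that the texts share one rank-frequency law, and that no word is more than $K>1$ times as probable in the short text as in the long one. Then the minimax error is of order $N_{\rm eff}^{-s}$, with
$$N_{\rm eff}=\min\big\{M\log M,\;Ne^{(c_*+o(1))\sqrt{\log N}}\big\},\qquad c_*^2=\frac{8\operatorname{arsinh}(K^{-1/2})}{\alpha\gamma-1}.$$
The accuracy is thus set by the *longer* text up to an explicit saturation length, at which the gain exceeds every power of $\log N$. We obtain the corresponding law and constant for frequency ratios with tails $e^{-(y/K)^\theta}$, $\theta>1/2$. For tails satisfying a convexity condition, the longer text improves the order of the error exactly when Krein's integral from the moment problem diverges. The same criterion decides whether a long reference text extends the predictable range of the shared vocabulary from $o(N\log N)$ to $N^{1+o(1)}$ tokens. All lower bounds hold even if both texts are known to obey Zipf's law exactly.

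## I. INTRODUCTION

Two collections of texts that we wish to compare rarely have the same size. An author is compared with a reference corpus, or an early year of a historical database with a much larger recent one. Size matters because the frequency of the $r$-th most common word decays slowly,
$$p(r)\propto r^{-\gamma},\tag{1}$$
so that any sample misses a substantial part of the vocabulary.

Gerlach, Font-Clos, and Altmann [1] observed that English keeps its rank-frequency curve while individual words move along it. They measured this motion by a spectrum of divergences $\tilde D_\alpha$. For $1/\gamma<\alpha<1+1/\gamma$ they found that the plug-in estimate from $N$ tokens has a bias of order $N^{-(\alpha-1/\gamma)}$, and they pointed to changing database sizes as a particular concern. Later work confirmed the strong dependence on size [2] and found that the plug-in bias can even grow when one text is lengthened [3]. These results concern particular estimators and leave the basic questions open. Which of the two lengths limits the comparison? Is anything lost by cutting the long text to the size of the short one? Beyond which length does a reference corpus stop being useful?

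Minimax theory suggests that little can be gained. On large finite alphabets, optimal estimators of entropies turn $N$ samples into effectively $N\log N$ [4–6]. The optimal error for the Hellinger distance depends only on the smaller sample, and for the Kullback-Leibler divergence under a ratio bound each sample contributes its own term [7]. Likewise, without assumptions on the distribution, the number of unseen words can be predicted only up to a length of order $N\log N$ [8].

In this paper we show that the setting of Ref. [1] behaves differently when large relative changes of frequency are rare. For $0<\alpha-1/\gamma<1/2$, a common rank-frequency law, and a family of light-tailed changes, we find the optimal error for all pairs of lengths (Theorem 1). We then locate the boundary at which the gain disappears (Theorem 2) and determine how far the shared vocabulary can be extrapolated (Theorem 3). The proofs are in the Appendices.

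## II. DEFINITION

Let $p,q$ be distributions on a countably infinite set of words. We observe $N$ independent tokens from $p$ and, independently, $M\ge N$ tokens from $q$. The case $M=\infty$ means that $q$ is known. As in Ref. [1],
$$H_\alpha(p)=\frac{\sum_ip_i^\alpha-1}{1-\alpha},\qquad D_\alpha=H_\alpha\Big(\frac{p+q}2\Big)-\frac{H_\alpha(p)+H_\alpha(q)}2,$$
$$\tilde D_\alpha=\frac{D_\alpha}{D^{\max}_\alpha}\in[0,1],\qquad D^{\max}_\alpha=\frac{2^{1-\alpha}-1}{2(1-\alpha)}\sum_i(p_i^\alpha+q_i^\alpha).\tag{2}$$
The limit $\alpha=1$ gives the Jensen-Shannon divergence. We fix $\gamma>1$ and write
$$\beta=1/\gamma,\qquad s=\alpha-\beta,\qquad L=\log N.$$

We describe the size of the changes by an *envelope* $w:[0,\infty)\to[0,1]$. It is nonincreasing, right-continuous, and equal to $1$ on $[0,K)$ for some $K>1$. A pair obeys $w$ if $q_i=0$ implies $p_i=0$ and
$$\#\{i:q_i\ge x,\ p_i>yq_i\}\le w(y)\,\#\{i:q_i\ge x\}\quad\text{for all }x,y>0.\tag{3}$$
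Thus $w(y)$ bounds the fraction of words whose frequency is multiplied by more than $y$. Decreases are not restricted. The main examples are
$$w_{\theta,K}(y)=\min\{1,e^{1-(y/K)^\theta}\},\qquad w_{\infty,K}=\mathbf 1_{[0,K)}.\tag{4}$$
The last one says that $p_i\le Kq_i$ for all $i$. We call $w$ *regular* if $-\log w(e^t)\in[0,\infty]$ is convex in $t$, as it is in Eq. (4).

Among the pairs obeying $w$ we consider three classes $\mathcal Z\subset\mathcal C\subset\mathcal B$:

- $\mathcal B$ (bounded by Zipf's law): $p(r),q(r)\le A_0r^{-\gamma}$ for a fixed $A_0\ge1$.
- $\mathcal C$ (common, unknown law): in addition, $p(r)=q(r)$ for all $r$.
- $\mathcal Z$ (exact law): $p(r)=q(r)=Z_r\equiv r^{-\gamma}/\zeta(\gamma)$.

For a given class the minimax error is
$$\mathcal R(N,M)=\inf_{\hat D}\sup_{(p,q)}\mathbb E|\hat D-\tilde D_\alpha(p,q)|,$$
and the effective length is $N_{\rm eff}=\mathcal R^{-1/s}$. Estimators may be randomized and may depend on the class. Constants $c,C>0$ depend only on fixed parameters, never on $N$ or $M$, and $\asymp$ denotes equality up to such constants.

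## III. INTERPRETATION

A toy calculation, which the proofs do not use, shows what the long text can do. It allows us to isolate the roughly $x^{-\beta}$ words with $q_i\approx x=e^{-v}/N$. Most of them are absent from the short text. The number that occur there $k$ times is about
$$x^{-\beta}e^{-kv}\langle y^k\rangle/k!,\qquad y=p_i/q_i.$$
We can therefore measure the first $k\approx\beta L/v$ moments of the ratios $y$. Without the long text, these few repetitions would be lost among those of more frequent words.

The selected words contribute about $x^s$ to the divergence. If $k$ moments fix this contribution up to a fraction $e^{-dk^\nu}$, the remaining uncertainty is $N^{-s}e^{-sv-dk^\nu}$. The worst depth $v$ gives $N_{\rm eff}=Ne^G$, with
$$G=\min_{k>0}\Big[\frac{\beta L}k+\frac{dk^\nu}s\Big]=(1+\nu)\Big(\frac{\beta L}\nu\Big)^{\frac\nu{1+\nu}}\Big(\frac ds\Big)^{\frac1{1+\nu}}.\tag{5}$$
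If the moments do not determine the distribution of $y$, as in the log-normal case, the mechanism fails.

## IV. FINITE-SIZE ESTIMATION

### A. The effective length

For the envelopes (4) we define $G$ by Eq. (5) with
$$\nu=1-\frac1{2\theta},\qquad d=\frac{4\theta}{(2\theta-1)\sqrt K}\left(\frac{\Gamma(\theta+\frac12)}{\sqrt\pi\,\Gamma(\theta)}\right)^{\frac1{2\theta}}\qquad(\tfrac12<\theta<\infty),$$
$$\nu=1,\qquad d=2\operatorname{arsinh}(K^{-1/2})\qquad(\theta=\infty).\tag{6}$$

**Theorem 1.** *Let $0<s<1/2$ and $w=w_{\theta,K}$ with $1/2<\theta\le\infty$. In the classes $\mathcal Z$ and $\mathcal C$, for every $\eta>0$, all large $N$, and all $N\le M\le\infty$,*
$$c\min\{M\log M,\,Ne^{(1+\eta)G}\}^{-s}\le\mathcal R(N,M)\le C\min\{M\log M,\,Ne^{(1-\eta)G}\}^{-s}.$$

There are two regimes. (i) For $M\le Ne^{(1-\eta)G}$ we have $\mathcal R(N,M)\asymp\mathcal R(M,M)$. The short text is then as good as one of length $M$, even when $M/N$ exceeds every power of $\log N$. (ii) For $M\ge Ne^G$ the error saturates at $N^{-s}e^{-(1+o(1))sG}$, even if $q$ is known.

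### B. When the longer text helps

The boundary of this phenomenon is given by Krein's integral
$$\mathcal K(w)=\int_1^\infty\frac{-\log w(y)}{y^{3/2}}\,dy,$$
which is familiar from the uniqueness question in the moment problem [9].

**Theorem 2.** *Let $0<s<1/2$ and consider any of $\mathcal Z,\mathcal C,\mathcal B$. For every envelope, $\mathcal R(N,N)\asymp(N\log N)^{-s}$. Moreover:*

*(a) If $\mathcal K(w)<\infty$, then $\mathcal R(N,M)\asymp\mathcal R(N,N)$ uniformly in $N\le M\le\infty$.*

*(b) If $\mathcal K(w)=\infty$ and $w$ is regular, then $\mathcal R(N,M)/\mathcal R(N,N)\to0$ as $N\to\infty$ if and only if $M/N\to\infty$.*

### C. The shared vocabulary

At $\alpha=0$ the spectrum counts the words common to both texts, a number that diverges with their length. Its finite-length version is
$$S(n)=\sum_i(1-e^{-np_i})(1-e^{-nq_i}),$$
the expected shared vocabulary of two texts whose lengths are Poisson with mean $n$. Its natural scale is $n^\beta$. We call $S(n)$ *predictable* if its minimax mean absolute error is $o(n^\beta)$.

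**Theorem 3.** *Let $\gamma>1$, consider any of the three classes, and let $n\ge N$ and $M\ge N$ depend on $N\to\infty$.*

*(a) If $\mathcal K(w)<\infty$, then $S(n)$ is predictable if and only if $n=o(N\log N)$.*

*(b) If $\mathcal K(w)=\infty$ and $w$ is regular, then $S(n)$ is predictable if and only if $n=o(M\log M)$ and $\log n/\log N\to1$.*

Table I collects the regimes.

| Envelope | $\log(N_{\rm eff}/N)$ | $S(n)$ predictable for |
|---|---|---|
| none, log-normal, or $\theta<1/2$ | $\log\log N+O(1)$ | $n=o(N\log N)$ |
| $1/2<\theta<\infty$ | $\sim G\propto(\log N)^{(2\theta-1)/(4\theta-1)}$ | $n=N^{1+o(1)}$ |
| exponential, $\theta=1$ | $\sim3\,[2\log N/(\gamma Ks^2)]^{1/3}$ | $n=N^{1+o(1)}$ |
| bounded, $\theta=\infty$ | $\sim[8\operatorname{arsinh}(K^{-1/2})\log N/(\alpha\gamma-1)]^{1/2}$ | $n=N^{1+o(1)}$ |

TABLE I. The value of a perfectly known reference ($M=\infty$) in the classes $\mathcal Z$ and $\mathcal C$. The middle column assumes $0<s<1/2$.

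## V. APPLICATION TO THE COMPARISON OF CORPORA

*a. English.* The exponent $\gamma=1.77$ used in Ref. [1] gives $s\approx0.435$ for the Jensen-Shannon divergence, which is within the range of Theorems 1 and 2. If no word more than doubles its frequency, then $G\approx2.6\sqrt{\log N}$. The statement is asymptotic, and we have not evaluated the corrections at present corpus sizes.

*b. Equalizing lengths.* Cutting samples to a common size is a usual precaution, and its merits are disputed in ecology [10]. For $\tilde D_\alpha$, Theorem 2 shows that the worst-case cost is a constant factor when $\mathcal K(w)<\infty$. For regular envelopes with $\mathcal K(w)=\infty$ the cost is unbounded.

*c. Knowing Zipf's law.* A sufficiently precise power law allows the vocabulary of a single text to be extrapolated very far [11]. It gives no such advantage for the shared vocabulary, since the thresholds of Theorem 3 are the same in $\mathcal Z$ and in $\mathcal B$.

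## VI. CONCLUSIONS

For $0<s<1/2$, the exponent $s$ found in Ref. [1] cannot be improved by any estimator, even with an exact Zipf law, bounded changes, and a perfectly known reference. The factor $\log N$ of large-alphabet theory, however, is not a limit. Under the hypotheses of Theorem 1 a long reference replaces it by $e^{(1+o(1))G}$, and before saturation the longer text sets the accuracy.

Our analysis assumes independent tokens, and the estimators are tuned to the envelope. For borderline envelopes such as $\theta=1/2$ we prove that there is a gain but do not determine its size.

## APPENDIX A: Results used from the literature

*Orthogonal polynomials.* Let $W(u)=e^{-(u^2/K)^\theta}$, or $W=\mathbf 1_{|u|<\sqrt K}$ if $\theta=\infty$. Let $\pi_k(u^2)$ be the orthonormal polynomial of degree $2k$ for $W^2du$ on $\mathbb R$. The zeros of $\pi_k$ are positive, and we take $\pi_k>0$ on the negative axis. For $\theta>1/2$, $k\ge1$, and $t>0$,
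$$|\pi_k(u^2)|W(u)\le Ck,\qquad\lim_{k\to\infty}k^{-\nu}\log\pi_k(-t)=d(t),\qquad\int|u|\,\pi_k(u^2)^2W^2du\le Ck.\tag{A1}$$
Here $d(t)=d\sqrt t$ for finite $\theta$, and $d(t)=2\operatorname{arsinh}\sqrt{t/K}$ for $\theta=\infty$.

For $\theta=\infty$ these are classical facts about Legendre polynomials [12]. For finite $\theta$, the first is a weak form of the bound in Ref. [13]. The second is Rakhmanov's theorem [14] after rescaling, with $\lambda=2\theta$: the orthonormal polynomials $P_n$ for $e^{-|x|^\lambda}$, $\lambda>1$, satisfy
$$\frac{\log|P_n(iy)|}{n^{1-1/\lambda}}\to\frac\lambda{\lambda-1}\left(\frac{\Gamma(\frac{\lambda+1}2)}{\sqrt\pi\,\Gamma(\frac\lambda2)}\right)^{1/\lambda}y\qquad(y>0).$$
The third follows from $\lambda\int|x|^\lambda P_n^2e^{-|x|^\lambda}dx=2n+1$, which is an integration by parts.

*Weighted approximation* (Izumi-Kawata and Carleson; Theorem 1.4 of Ref. [9]). Let $V:\mathbb R\to(0,1]$ be even and continuous, decay faster than every power, and have $-\log V(e^t)$ convex. Suppose that $\int_0^\infty\frac{-\log V(u)}{1+u^2}du=\infty$. Then every bounded continuous function is a limit of polynomials in the norm $\sup|\cdot|V$.

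*Poisson approximation* (Theorem 1.1 of Ref. [15]). Suppose that item $j$ independently falls in cell $\omega$ with probability $P_j(\omega)$, or in no cell. Compare the vector of cell counts with independent Poisson variables of means $\Lambda(\omega)=\sum_jP_j(\omega)$. The total variation distance is at most
$$7.8\sum_{j,\omega}P_j(\omega)^2/\Lambda(\omega)\le7.8\sum_\omega\max_jP_j(\omega).\tag{A2}$$
By truncation this extends to countable families of finite total mean.

*Two priors* [16]. Suppose that two priors induce laws of the data within total variation $1/2$. Suppose also that they give probability at least $0.9$ to two subsets of the class on which the target is, respectively, at least $t_0+g$ and at most $t_0-g$. Then the minimax error is at least $cg$.

*Poisson lengths.* Except with probability $e^{-cN}$, a text of $N$ tokens contains one of Poisson length with mean $N/2$, and is contained in one with mean $2N$. We therefore work with independent Poisson counts when convenient. These can be thinned, or split into independent parts. Final estimates are clipped to the range of the target, so the exceptional event is negligible.

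## APPENDIX B: Upper bounds

### 1. Reduction to a vocabulary count

Define $F_z(t)=\sum_iz_i/(z_i+t)$. In $\mathcal B$ we have $F_z(t)\le C\min\{t^{-\beta},t^{-1}\}$ for $z=p,q,p+q$. For a probability vector $z$ and $0<\alpha<2$,
$$H_\alpha(z)=c_\alpha\int_0^\infty\Big[F_z(t)-\frac1{1+t}\Big]t^{\alpha-1}dt,\qquad c_\alpha=\frac{\sin\pi\alpha}{\pi(1-\alpha)}>0.\tag{B1}$$
On $\mathcal B$, $D_\alpha^{\max}$ is bounded above and away from zero. It therefore suffices to estimate the entropies of $p$, $q$, and $(p+q)/2$. Note that $F_{(p+q)/2}(t)=F_{p+q}(2t)$.

For $t\ge t_1$, where $1/m\le t_1\le1$, we use the empirical frequencies $\hat z$ of $m$ tokens from $z$. We have
$$F_{\hat z}(t)-F_z(t)=\sum_i\frac{t(\hat z_i-z_i)}{(z_i+t)^2}-\sum_i\frac{t(\hat z_i-z_i)^2}{(z_i+t)^2(\hat z_i+t)}.$$
The variance of the first sum and the mean of the second are both at most $F_z(t)/(mt)$. For $t\ge1$ that variance is also at most $4/(mt^4)$, because the coefficients lie in an interval of length $2/t^2$. Integration against $t^{\alpha-1}dt$ gives an error of at most
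$$Ct_1^{s-1}/m+C(m^{-1/2}+m^{-s-\beta/2})\log m.$$

For $t<t_1$, suppose that $F_z(t)$ is estimated with mean absolute error $t^{-\beta}\mathrm{err}(t)$. Since $s<1/2$, the error of the entropy is at most
$$C\Big[\int_0^{t_1}\mathrm{err}(t)\,t^{s-1}dt+\frac{t_1^{s-1}}m+m^{-s-c}\Big].\tag{B2}$$
The estimate $0$ always has $\mathrm{err}\le C$.

### 2. Estimators for rare words

The first lemma is related to the smoothed estimators of Ref. [8]. The second combines it with unbiased estimation of polynomials, as in Refs. [5,6].

**Lemma 1.** *Let $X$ be Poisson with mean $mx$, and let $t,b>0$. There is a function $\hat g(X)$, not depending on $x$, such that*
$$\mathbb E\hat g=\frac{\vartheta}{t+x},\qquad\max\{0,1-4e^{-\sqrt{bmt}}\}\le\vartheta\le1,\qquad\mathbb E\hat g^2\le\frac{72e^b}{(t+x)^2}.$$

*Proof.* Put $a=mt$ and $\lambda=mx$. In terms of Bessel functions, let $\iota(\xi)=I_0(2\sqrt{a\xi})$ and $j(\xi)=J_0(2\sqrt{\lambda\xi})$. Comparing power series gives $I\equiv\iota(b)\ge\cosh\sqrt{ab}$.

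The nonnegative function $\varphi(\xi)=\iota(\xi)\int_\xi^bdu/(u\,\iota(u)^2)$ solves $(\xi\varphi')'=a\varphi$. It has $\varphi(b)=0$, $b\varphi'(b)=-1/I$, and $\xi\varphi'\to-1$ at $0$. Since $(\xi j')'=-\lambda j$, integration by parts gives
$$(a+\lambda)\int_0^bj\varphi\,d\xi=1-j(b)/I.\tag{B3}$$
The case $\lambda=0$ shows that $\int_0^b\varphi\le1/a$.

The Laguerre polynomials satisfy $\mathbb E\mathcal L_X(\xi)=j(\xi)$ and $|\mathcal L_n(\xi)|\le e^{\xi/2}$ [12]. Let $\psi(n)=\int_0^b\mathcal L_n\varphi\,d\xi$. Equation (B3) holds for every $\lambda$, so
$$a\psi(n)+n\psi(n-1)=1-\mathcal L_n(b)/I.$$
Hence $|\psi(n)|\le e^{b/2}\min\{1/a,3/(n+1)\}$. Take $\hat g=m\psi(X)I/(I+1)$, for which $\vartheta=(I-j(b))/(I+1)$. The claims follow from $|j|\le1$ and $\mathbb E(X+1)^{-2}\le2/\lambda^2$. ∎

Fix $0<\rho\le1$. When $w$ decays faster than every power, let $Y$ be a random variable with $\mathbb P(Y>y)=w(\rho y)$. For a polynomial $\Pi$ put
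$$\mathcal E(\Pi)=\mathbb E\big[(1+Y)\max_{[0,Y]}|\Pi|\big].$$

**Lemma 2.** *Let $(p,q)\in\mathcal B$ and $t,b>0$.*

*(i) For $z=p,q$, or $p+q$, Poisson counts with means $mz_i$ give an estimate of $F_z(t)$ with*
$$\mathrm{err}\le Ce^{-c\sqrt{bmt}}+C\big[t^\beta e^b(1+1/(mt))\big]^{1/2}.$$

*(ii) Let $k\ge1$, $\deg\Pi\le k$, $\Pi(-1)=1$, and $e^v=\max\{1,1/(Nt)\}$. The two texts give an estimate of $F_{p+\rho q}(t)$ with*
$$\mathrm{err}\le Ce^{-c\sqrt{bMt/k}}+C\mathcal E(\Pi)+C(1+\mathcal E(\Pi))\big[t^\beta(Cke^{b+v})^k\,\mathbb E(1+Y)^{2k}\big]^{1/2}.$$

*Proof.* We prove (ii). Write $x_i=\rho q_i$, $z_i=p_i+x_i$, $y_i=p_i/x_i$, and
$$P(y)=\frac{1-\Pi(y)}{1+y}=\sum_{j<k}c_jy^j.$$
Since $Y\ge1$, we have $|P|\le1+\mathcal E(\Pi)$ on $[0,1]$. A Chebyshev expansion then gives $\sum|c_j|\le C^k(1+\mathcal E(\Pi))$.

By Eq. (3), the ratios $y_i$ of the words with $x_i\ge x$ are stochastically dominated by $Y$. Integrating over $x$ gives, for nondecreasing $\Psi\ge0$,
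$$\sum_i\frac{x_i}{t+x_i}\Psi(y_i)\le Ct^{-\beta}\,\mathbb E\Psi(Y).\tag{B4}$$

Split the short text into two parts of mean length $N'=N/4$. Split the long text into $k+1$ parts, thinned by $\rho$. One part of each text gives an unbiased linear estimate $\hat z_i$. The other short part gives counts $X_i$, and the other long parts give independent estimates $\hat g_{i1},\dots,\hat g_{ik}$ from Lemma 1. With $(X)_j$ the falling factorial, the estimator is
$$\hat F=\sum_i\hat z_i\sum_{j<k}c_j\frac{(X_i)_j}{N'^{\,j}}\,\hat g_{i1}\cdots\hat g_{i,j+1}.$$
Only observed words contribute to it.

*Bias.* Let $g=\vartheta/(t+x_i)$. The $i$-th term has mean
$$z_igP(p_ig)=\frac{z_ig}{1+p_ig}\,[1-\Pi(p_ig)].$$
Here $0\le p_ig\le y_i$, and the prefactor lies between $\vartheta z_i/(t+z_i)$ and $z_i/(t+z_i)$. Also $z_i/(t+z_i)\le(1+y_i)x_i/(t+x_i)$. Equation (B4) gives the first two terms of the bound.

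*Variance.* For a Poisson variable of mean $\lambda$,
$$\mathbb E(X)_j^2=\sum_n\binom jn^2n!\,\lambda^{2j-n}\le\lambda^j(\lambda+j)^j.$$
Moreover $\mathbb E\hat z_i^2\le z_i^2+Ckz_i/N\le Cke^v(1+y_i)^2x_i(t+x_i)$. By independence and the triangle inequality in $L^2$, the $i$-th term has second moment at most
$$\Big(\sum|c_j|\Big)^2(Cke^{b+v})^k(1+y_i)^{2k}\frac{x_i}{t+x_i}.$$
The terms are independent, so Eq. (B4) completes (ii).

Part (i) is the same calculation for the estimator $\sum_i\hat z_i\hat g_i$, formed from two halves of the sample. ∎

Apply (i) with $b=\frac\beta2\log m$ and $t_1=(\log m)^3/m$. Put $T=tm\log m$, and use the estimate $0$ for $T<1$. Then
$$\mathrm{err}(t)\le C(e^{-c\sqrt T}+m^{-c})\qquad(t\le t_1).\tag{B5}$$
By Eq. (B2), $m$ tokens estimate an entropy with error at most $C(m\log m)^{-s}$. In particular, $\mathcal R(N,M)\le C(N\log N)^{-s}$ for every envelope.

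### 3. Upper bound in Theorem 1

We may assume $M\le Ne^G$, by discarding tokens or by simulating them from $q$. In $\mathcal C$ we have $H_\alpha(p)=H_\alpha(q)$, and the long text estimates this value with error at most $C(M\log M)^{-s}$. It remains to treat $F_{p+q}$, so we take $\rho=1$.

Let $\eta$ be small and put $\Pi_k(y)=\pi_k(\tau y)/\pi_k(-\tau)$, with $\tau<1$ close to $1$. Since $\mathbb E[(1+Y)/W(\sqrt{\tau Y})]<\infty$, Eq. (A1) gives
$$\mathcal E(\Pi_k)\le Ce^{-(1-\eta)d(k+1)^\nu}.$$

Take $t_1=e^{2G}/N$ and $T=tML$. For $T<1$ use the estimate $0$. For $T\ge1$ and $t\le2t_1$ use Lemma 2(ii) with $\Pi_k$, where
$$k=\Big\lfloor\min\Big\{T^{1/4},\ \frac{(1-\eta)\beta L}v,\ \Big(\frac{3sG}d\Big)^{1/\nu}\Big\}\Big\rfloor,\qquad b=\frac{\eta\beta L}{2k}.$$
In this range $v\le2G=o(L)$, so $k\ge1$. Also $k\le CL^{1/(1+\nu)}$, so $(Ck)^k\mathbb E(1+Y)^{2k}=N^{o(1)}$. The square bracket in Lemma 2(ii) is therefore at most $N^{-\eta\beta/2+o(1)}$, and
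$$\mathrm{err}(t)\le C\Big[e^{-cT^{\nu/4}}+e^{-(1-\eta)^2d(\beta L/v)^\nu}+e^{-3(1-\eta)sG}+N^{-c}\Big].$$
The second term is absent when $v=0$.

We integrate the four terms against $t^{s-1}dt$.

- The first, together with the range $T<1$, gives $C(ML)^{-s}$.
- For the second, $t^s=N^{-s}e^{-sv}$, and $sv+d(\beta L/v)^\nu\ge sG$ by Eq. (5). It gives at most $CGN^{-s}e^{-(1-\eta)^2sG}$.
- The last two give at most $CN^{-s}e^{-(1-3\eta)sG}$.

Finally, $t_1^{s-1}/N\le N^{-s}e^{-G}$. Equation (B2) with $m=N$ proves the bound, after renaming $\eta$. ∎

### 4. Upper bounds in Theorems 2 and 3

**Lemma 3.** *Let $w$ be regular with $\mathcal K(w)=\infty$. Suppose that $Mt\log(1/t)\to\infty$ and $\log(1/t)/L\to1$. Then $F_p$, $F_q$, and $F_{p+q}$ can be estimated with $\mathrm{err}\to0$, uniformly on $[t/B,Bt]$ for each fixed $B$.*

*Proof.* We first show that, for each $\rho$, $\mathcal E(\Pi)$ can be made arbitrarily small subject to $\Pi(-1)=1$. If $Y$ is bounded, approximate $1/(1+y)$ uniformly by a polynomial $P$ and put $\Pi=1-(1+y)P$.

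Otherwise $w$ is positive and continuous. Convexity and $\mathcal K=\infty$ force it to decay faster than every power. Weighted approximation with $V(u)=w(\rho u^2)^{1/2}$, followed by symmetrization, gives a polynomial $P$ with
$$|P(y)-1/(1+y)|\le\varepsilon\,w(\rho y)^{-1/2}\qquad(y\ge0).$$
Then $\Pi=1-(1+y)P$ has $\mathcal E(\Pi)\le\varepsilon\,\mathbb E[(1+Y)^2w(\rho Y)^{-1/2}]$. The expectation is finite by Hölder's inequality, because $w(\rho Y)$ is uniform on $(0,1)$.

Fix $\rho$ and $\Pi$, and take $b=\beta\log(1/t)/(2k)$. Lemma 2(ii) gives $\mathrm{err}\le C\mathcal E(\Pi)+o(1)$. With $\rho=1$ this treats $F_{p+q}$. With small $\rho$ it treats $F_p$, since
$$0\le F_{p+\rho q}(t)-F_p(t)\le F_q(t/\rho)\le C\rho^\beta t^{-\beta}.$$
Lemma 2(i), applied to the long text, treats $F_q$. ∎

For Theorem 2(b), let $M/N\to\infty$ and $T=tNL$. Use Lemma 3 for $1/B\le T\le B$, and Eq. (B5) elsewhere. By Eq. (B2),
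$$\limsup\,(NL)^s\,\mathcal R\le CB^{-s}+C\int_B^\infty e^{-c\sqrt T}T^{s-1}dT.$$
The right side tends to $0$ as $B\to\infty$.

For Theorem 3, write $S(n)=V_p+V_q-V_{p+q}$ with $V_z=\sum_i(1-e^{-nz_i})$. The functions $(z+1)/(z+t)$, $t>0$, span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone-Weierstrass theorem. Hence for each $\varepsilon>0$ there is a finite combination with
$$\Big|1-e^{-z}-\sum_jc_j\frac z{z+t_j}\Big|\le\varepsilon\frac z{z+1}\qquad(z\ge0).$$
It thus suffices to estimate finitely many values $F_z(t_j/n)$ with $\mathrm{err}\to0$. The condition $n=o(m\log m)$ implies $m\log n/n\to\infty$. In case (a) we use Lemma 2(i) with $m\asymp N$ and $b=\frac\beta2\log n$. In case (b) we use Lemma 3. ∎

## APPENDIX C: Lower bounds

We use pairs of priors with matching moments, a method due to Ref. [17] and developed for discrete distributions in Refs. [4–6,18]. Losses of the form $e^{O(\sqrt{\log N})}$ occur in the lower bounds of Ref. [18]. The additional difficulty here is that every distribution must have exactly the frequencies $Z_r$. We meet it by inserting a few words into the ranking at random and showing that the displacement of all other words is invisible.

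### 1. Random insertions into the ranking

Fix $1<\kappa<K$ and an even integer $l\ge4$ with $(1+3/l)^\gamma\le\kappa$. Let $R$ be large and $x=R^{-\gamma}/\zeta(\gamma)$. For odd $j\ge1$, *site* $j$ has the coordinate $u_j=(lj/R)^{-\gamma/2}$, so that $Z_{lj}=xu_j^2$. Its cell is $I_j=[u_j,u_{j-2})$, with $u_{-1}=\infty$.

Let $f$ be a real function on $(0,\infty)$, with positive and negative parts $f_\pm$, such that
$$|f(u)|\le\delta(1+u)^{-8}.\tag{C1}$$
Here $\delta$ is a small constant depending on $l$ and $\gamma$. Put $\mu_j^\pm=R\int_{I_j}f_\pm$ and $\mu_j=\mu_j^++\mu_j^-$. From $1/j=lu_j^{2\beta}/R$ we obtain
$$\mu_j\le C\delta(1+u_j)^{-4}\le1,\qquad 1-u_j^2/u^2\le Cu^{2\beta}/R\quad(u\in I_j).\tag{C2}$$
Suppose that $\phi$ takes values in a Banach space and that $\|\phi(y)-\phi(y')\|\le B(1+y)^2(1-y'/y)$ for $y'\le y$. Then Eqs. (C1) and (C2) give
$$\Big\|\sum_j\mu_j^\pm\phi(u_j^2)-R\int f_\pm(u)\phi(u^2)du\Big\|\le CB.\tag{C3}$$

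Under the prior with sign $\pm$, site $j$ independently receives the mark $\mathsf A$ with probability $\mu_j^\pm$, the mark $\mathsf B$ with probability $\mu_j^\mp$, and otherwise no mark. A marked site *reserves* the rank $lj$ in our first construction, and both $lj$ and $(l+1)j$ in the second. All these ranks are distinct, by parity. Let $r_i$ be the $i$-th unreserved rank. The law of $(r_i)$ does not depend on the sign.

Write $\mathrm{po}_m(\lambda)=e^{-\lambda}\lambda^m/m!$, and for $\epsilon\le1$ put
$$\Delta_{m_0}=R\sum_{m\ge m_0}\Big|\int_0^\infty f(u)\,\mathrm{po}_m(\epsilon u^2)\,du\Big|.$$

**Lemma 4.** *Given the marks, draw independent Poisson counts with means $\epsilon'Z_{r_i}/x$, $i\ge1$, where $\epsilon'\le\epsilon$. Let each marked site draw a further Poisson count of mean $\epsilon u_j^2$. We observe the first counts, and the numbers $\Phi(\mathsf A,m)$, $\Phi(\mathsf B,m)$ of sites with each mark and each count $m\ge1$.*

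*The total variation distance between the two signs is at most $C\sqrt\epsilon+2\Delta_1$. If for $m=1$ we observe only $\Phi(\mathsf A,1)+\Phi(\mathsf B,1)$, then $\Delta_1$ may be replaced by $\Delta_2$.*

*Proof.* Among any three consecutive ranks, one can never be reserved. Hence $i\le r_i\le3i$, and changing one site moves $r_i$ by at most $6$. The Efron-Stein inequality and Eq. (C1) give
$$\mathbb V[r_i]\le C\sum_{lj\le3i}\mu_j\le CR\min\{1,(i/R)^{7\gamma/2}\}.$$

Generate the first counts instead from an independent copy $(r_i')$. Conditionally on both sets of marks, the squared Hellinger distance between the two versions is at most $(\epsilon/x)\sum_i(Z_{r_i}^{1/2}-Z_{r_i'}^{1/2})^2$. Its mean is at most
$$C\epsilon\sum_i(i/R)^{-\gamma}\,i^{-2}\,\mathbb V[r_i]\le C\epsilon.$$
At a cost $C\sqrt\epsilon$, the first counts thus become independent of $\Phi$, with the same law under both signs.

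We have $\mathrm{po}_1(\lambda)\le\lambda$ and $\mathrm{po}_m(\lambda)\le\lambda^2/(m(m-1))$ for $m\ge2$. So Eq. (C2) gives $\sum_{m\ge1}\max_j\mu_j\mathrm{po}_m(\epsilon u_j^2)\le C\epsilon$. By Eq. (A2), $\Phi$ is within $C\epsilon$ of a Poisson vector.

The distance between two Poisson vectors is at most the $\ell^1$ distance between their means. Apply Eq. (C3) to $\phi(y)=(\mathrm{po}_m(\epsilon y))_m\in\ell^1$, with $B=2\epsilon$. The distance between the means is then at most $2\Delta_1+C\epsilon$. The merged cell $m=1$ has the same mean under both signs. ∎

There are two ways to make $\Delta$ small. The $k$-th derivative of $\lambda\mapsto(\mathrm{po}_m(\lambda))_m$ has $\ell^1$ norm at most $2^k$. Hence, if $\int fu^{2j}du=0$ for $0\le j<k$, Taylor's formula gives
$$\Delta_1\le R\,\frac{(2\epsilon)^k}{k!}\int|f|u^{2k}du.\tag{C4}$$
The other way is a gap in the spectrum of $f$.

**Lemma 5.** *Suppose that the Fourier transform $\hat f$ of the even extension of $f$ equals $c_0\omega^2$ on $[-1,1]$. If $R\to\infty$ and $\epsilon\log R\le1/40$, then $\Delta_2\to0$. If $c_0=0$, then also $\Delta_1\to0$.*

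*Proof.* For real $y,\xi$ we have $|\mathrm{po}_m((y+i\xi)^2)|=e^{2\xi^2}\mathrm{po}_m(y^2+\xi^2)$ and $\int_{\mathbb R}\mathrm{po}_m(y^2+\xi^2)dy\le3$. Substitute $y=\sqrt\epsilon\,u$ and shift the contour by $\xi=\omega/(4\sqrt\epsilon)$. This gives
$$\Big|\int_{\mathbb R}e^{i\omega u}\mathrm{po}_m(\epsilon u^2)du\Big|\le3\epsilon^{-1/2}e^{-\omega^2/(8\epsilon)}.$$
For $m\ge2$ this transform is orthogonal to $\omega^2$, because $\mathrm{po}_m(\epsilon u^2)$ has zero second derivative at $u=0$. In Parseval's identity we may therefore replace $\hat f$ by $\hat f-c_0\omega^2$, which vanishes on $[-1,1]$. If $c_0=0$, this step also covers $m=1$.

Each integral in $\Delta$ is thus at most $C\epsilon^{-1/2}e^{-1/(8\epsilon)}$. The terms $m\le R^2$ contribute at most $C\epsilon^{-1/2}e^{-1/(20\epsilon)}$. The others contribute at most $C\epsilon/R$, by Markov's inequality. ∎

### 2. A known reference

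We treat both targets through
$$\Sigma=\sum_ih(p_i/x,q_i/x),\qquad h(y,t)=\int_0^y\!\!\int_0^t\chi(y'+t')\,dt'dy'.$$
For $\chi(z)=z^{\alpha-2}$, Eq. (2) gives $\tilde D_\alpha=1-cx^\alpha\Sigma$ on $\mathcal Z$, and $Rx^\alpha\asymp x^s$. For $\chi(z)=e^{-\tau z}$, with $\tau$ fixed and $x=\tau/n$, we have $S(n)=\tau^2\Sigma$ and $R\asymp n^\beta$.

In both cases $h$ is increasing and concave in each variable, and $\partial_y\partial_th>0$. Also $h(y,y)\le Cy^\alpha$, where we read $\alpha=1$ in the second case. Recall that $\alpha<3/2$. Put
$$J(t)=\int_0^\infty f(u)\,\partial_th(u^2,t)\,du.$$

**Lemma 6.** *Let $f$, which may depend on $N$, satisfy Eq. (C1) and*
$$\int_u^\infty|f|\le\delta\,w(\kappa u^2)\quad\text{for all }u>0.\tag{C5}$$
*Suppose that $J$ has constant sign and $|J|\ge\sigma$ on $[1/\kappa,1]$. If $\epsilon=2Nx\to0$, $\Delta_1\to0$, and $\sigma\sqrt R\to\infty$, then the minimax error for $\Sigma$ on $\mathcal Z$ is at least $cR\sigma$, even for $M=\infty$.*

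*Proof. Construction.* Let $q_i=Z_i$. Group $\mathsf A$ consists of the first $\lfloor R/l\rfloor$ words after position $R$. Group $\mathsf B$ consists of the first $\lfloor R/l\rfloor$ words after position $R+2R/l$.

Assign the sites with each mark, uniformly at random, to distinct words of the corresponding group. The word assigned to site $j$ gets $p=Z_{lj}$, and the unassigned words of the groups get $p=0$. The remaining *ordinary* words take the frequencies $Z_{r_i}$ in their original order. Every rank is used exactly once. For small $\delta$, the groups have enough words except with probability $O(1/R)$, and on that event we put $p=q$.

*Membership in $\mathcal Z$.* Ordinary words have $p_i/q_i\le(1+2/l)^\gamma<K$. Group words have $q$-rank above $R$ and ratio at most $\kappa u_j^2$. So Eq. (3) holds provided that, for all $y$, at most $Rw(y)$ marked sites have $\kappa u_j^2>y$.

By Eq. (C5), the mean number of such sites is at most $\delta Rw(y)$. A violation with $m$ marks therefore occurs in a set of sites of mean below $\delta m$. These sets are nested, so the probability of such a violation is at most $(\delta m)^m/m!\le(e\delta)^m$. The sum over $m\ge1$ is below $0.01$ for small $\delta$.

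*Indistinguishability.* The short text can be simulated from the observations of Lemma 4, by placing the nonzero counts uniformly within each group. The total variation distance between the two signs therefore tends to $0$.

*Separation.* The contribution of the ordinary words to $\Sigma$ has the same law under both signs. Reserving the rank $lj$ moves each ordinary word from that rank onward to the next free rank. These words have $q\le3^\gamma Z_{lj}$. Since $\partial_y\partial_th>0$, the total change is bounded by a telescoping sum, whose value is $h(u_j^2,3^\gamma u_j^2)\le Cu_j^{2\alpha}$. By the Efron-Stein inequality, the variance of this contribution is at most $C\sum_j\mu_ju_j^{4\alpha}\le CR$.

A marked site contributes at most $C(1+u_j)^{2\alpha}$. Given the marks, Hoeffding's variance formula for random assignments [19] bounds the variance of these contributions by $C\sum_{\rm marked}(1+u_j)^{4\alpha}$, which has mean $O(R)$. Their conditional mean is a sum of independent terms, and its variance is also $O(R)$.

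Thus $\Sigma$ lies within $O(\sqrt R)$, in probability, of a value that depends on the sign. Let $\bar h_{\mathsf A}(y)$ and $\bar h_{\mathsf B}(y)$ be the averages of $h(y,q_i/x)$ over the two groups. Concavity gives $h(y,t)-h(y',t)\le h(y,t)(1-y'/y)$, so Eq. (C3) applies. The two values differ by
$$R\int f(u)\,[\bar h_{\mathsf A}(u^2)-\bar h_{\mathsf B}(u^2)]\,du+O(1).$$
The integral is the average of $\int_{q_{i'}/x}^{q_i/x}J(t)dt$ over $i\in\mathsf A$ and $i'\in\mathsf B$. These intervals lie in $[1/\kappa,1]$ and have length at least $c$. The difference is therefore at least $cR\sigma$ in absolute value, and the two-prior bound applies. ∎

To evaluate $J$, suppose that $\int f=0$ and put $f^\sharp(t)=\int_0^\infty f(u)(t+u^2)^{-1}du$. For the two kernels we have, respectively,
$$J(t)=-c_\alpha\int_0^\infty f^\sharp(t+\xi)\,\xi^{\alpha-1}d\xi,\qquad J(t)=-\frac{e^{-\tau t}}\tau\int_0^\infty f(u)e^{-\tau u^2}du.\tag{C6}$$
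The first formula follows from the integral underlying Eq. (B1).

*Saturation in Theorem 1.* Let $k$ be the minimizer in Eq. (5), rounded up. Take
$$f(u)=\frac ck\,\pi_k(\kappa^2u^2)\,W(\kappa u)^2,\qquad\epsilon=N^{-(1+\eta)\beta/k}.$$
By Eq. (A1), $|f|$ is at most a small multiple of $W(\kappa u)$. This gives Eq. (C1). It also gives Eq. (C5), since
$$\int_u^\infty W(\kappa u')\,du'\le CW(\sqrt\kappa\,u)\le Cw(\kappa u^2).$$
We have $\epsilon\to0$, $R=N^{\beta+o(1)}$, and $\int|f|u^{2k}du\le(Ck)^{Ck}=N^{o(1)}$. Orthogonality and Eq. (C4) give $\Delta_1\le N^{-\eta\beta+o(1)}$.

The quotient $[\pi_k(y)-\pi_k(-t)]/(y+t)$ is a polynomial of degree $k-1$ in $y$. By orthogonality,
$$f^\sharp(t)=\frac{c\kappa}{k\,\pi_k(-\kappa^2t)}\int_0^\infty\frac{\pi_k(u^2)^2W(u)^2}{\kappa^2t+u^2}\,du>0.$$
For $t\le\kappa$ the integral is at least $ck^{-2}$, by the last bound in Eq. (A1). Equation (C6) then permits $\sigma=ck^{-3}/\pi_k(-\kappa^3)$. For $\kappa$ close to $1$ and $N$ large, this is at least $e^{-(1+\eta)dk^\nu}=N^{-o(1)}$. Lemma 6 yields
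$$\mathcal R(N,\infty)\ge c(\epsilon/N)^s\sigma\ge cN^{-s}e^{-(1+\eta+o(1))sG}.\tag{C7}$$

*Finite Krein integral.* We use Ingham's product [20]. For $j\ge1$ let $b_j=\inf\{u:-\log w(\kappa u^2)\ge j\}$, omitting infinite values. Then
$$\sum_j\frac1{b_j}\le\int_0^\infty\frac{-\log w(\kappa u^2)}{u^2}\,du<\infty.$$
With $\operatorname{sinc}u=(\sin u)/u$ and $\omega_0=9+e\sum_j1/b_j$, take
$$f(u)=c\cos(\omega_0u)\,\operatorname{sinc}^8(u)\prod_j\operatorname{sinc}(eu/b_j).$$
Each factor with $b_j\le u$ has modulus at most $1/e$. Hence $|f|\le Cc\,(1+u)^{-8}w(\kappa u^2)$, which gives Eqs. (C1) and (C5) for small $c$.

Each sinc factor is the characteristic function of a uniform variable. So $f(u)=c\,\mathbb E\cos(\Omega u)$ for a bounded random variable $\Omega\ge1$. Thus $\hat f=0$ on $[-1,1]$, and Lemma 5 applies. Moreover
$$f^\sharp(t)=\frac{c\pi}{2\sqrt t}\,\mathbb Ee^{-\Omega\sqrt t}>0,\qquad\int fe^{-\tau u^2}du>0.$$
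For both kernels, $\sigma$ is therefore a positive constant.

Taking $x=c/(N\log N)$ in Lemma 6 proves the lower bound in Theorem 2(a). If $n\ge c'N\log N$ along a subsequence, then $x=\tau/n$ with small $\tau$ has $\epsilon\log R\le1/40$. This proves necessity in Theorem 3(a).

*Polynomial extrapolation.* Let $w$ be any envelope, and let $n\ge N^{1+c}$ along a subsequence. Take $x=1/n$ and a fixed $k>\beta(1+c)/c$. By linear independence, there is a small bounded $f$ supported in $[0,1]$ that is orthogonal to $1,u^2,\dots,u^{2k-2}$ but not to $e^{-u^2}$. Equation (C5) holds because $\kappa<K$, and Eq. (C4) gives $\Delta_1\to0$. By Lemma 6, $S(n)$ is not predictable. Hence $\log n/\log N\to1$ is necessary in Theorem 3(b).

### 3. The limit set by the longer text

Let $w$ be any envelope. We give both texts Poisson length with mean $2M$, which can only help the estimator.

Set aside $\lfloor R/l\rfloor$ pairs of words, and assign the marked sites uniformly to distinct pairs. As before, there are enough pairs except with probability $O(1/R)$. Under $q$, the pair of site $j$ receives $Z_{lj}$ and $Z_{(l+1)j}$ in random order. Under $p$, these two frequencies are exchanged if the mark is $\mathsf A$ and kept if it is $\mathsf B$. Unused pairs get frequency $0$, and the ordinary words get $p=q=Z_{r_i}$. All ratios are at most $\kappa_1=(1+1/l)^\gamma<K$, so $(p,q)\in\mathcal Z$.

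The total count of a pair in the two texts is Poisson with mean $\epsilon u_j^2$, where $\epsilon=4Mx(1+1/\kappa_1)$. Given this total and the mark, its division among the two words and the two texts does not depend on $j$. For a total of $1$ the division is uniform under either mark. The counts of ordinary words are divided evenly between the texts. By the second part of Lemma 4, the two signs are within total variation $C\sqrt\epsilon+2\Delta_2+o(1)$.

Here $\Sigma$ equals a constant minus $\sum_{j\text{ marked }\mathsf A}\phi(u_j^2)$, where
$$\phi(y)=h(y,y)+h(y/\kappa_1,y/\kappa_1)-2h(y,y/\kappa_1).$$
For the two kernels, $\phi$ is a positive multiple of $y^\alpha$ or of $(e^{-\tau y/\kappa_1}-e^{-\tau y})^2$. The variance of $\Sigma$ is $O(R)$. By Eq. (C3), its means under the two signs differ by $R\int f(u)\phi(u^2)du+O(1)$.

It remains to choose a small, even Schwartz function $f$ that satisfies the hypothesis of Lemma 5 and has $\int f(u)\phi(u^2)du\ne0$.

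- For the divergence with $\alpha\ne1$, and for the shared vocabulary, the distributional Fourier transform of $\phi(u^2)$ is not supported in $[-1,1]$. A suitable $\hat f$ supported outside that interval exists.
- For the divergence with $\alpha=1$ we have $\phi(u^2)\propto u^2$. We take $\hat f$ to be a small multiple of $\omega^2$ times a smooth cutoff equal to $1$ on $[-1,1]$.

The minimax error for $\Sigma$ is therefore at least $cR$ whenever $\epsilon\log R\le1/40$. Taking $x=c/(M\log M)$ gives
$$\mathcal R(N,M)\ge c(M\log M)^{-s}.$$
Together with Eq. (C7), this completes Theorem 1. It also gives the lower bound on $\mathcal R(N,N)$ and the necessity of $M/N\to\infty$ in Theorem 2. If $n\ge c'M\log M$ along a subsequence, the choice $x=\tau/n$ with small $\tau$ shows that $S(n)$ is not predictable. This completes Theorem 3. ∎

## References

[1] M. Gerlach, F. Font-Clos, and E. G. Altmann, *Similarity of symbol frequency distributions with heavy tails*, Phys. Rev. X **6**, 021009 (2016); arXiv:1510.00277.

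[2] A. Koplenig, S. Wolfer, and C. Müller-Spitzer, *Studying lexical dynamics and language change via generalized entropies: the problem of sample size*, Entropy **21**, 464 (2019).

[3] B. Shade and E. G. Altmann, *Quantifying the dissimilarity of texts*, Information **14**, 271 (2023); arXiv:2305.02457.

[4] G. Valiant and P. Valiant, *Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs*, Proc. STOC (2011).

[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, *Minimax estimation of functionals of discrete distributions*, IEEE Trans. Inf. Theory **61**, 2835 (2015).

[6] Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inf. Theory **62**, 3702 (2016).

[7] Y. Han, J. Jiao, and T. Weissman, *Minimax rate-optimal estimation of divergences between discrete distributions*, arXiv:1605.09124.

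[8] A. Orlitsky, A. T. Suresh, and Y. Wu, *Optimal prediction of the number of unseen species*, Proc. Natl. Acad. Sci. USA **113**, 13283 (2016).

[9] D. S. Lubinsky, *A survey of weighted polynomial approximation with exponential weights*, Surv. Approx. Theory **3**, 1 (2007).

[10] P. J. McMurdie and S. Holmes, *Waste not, want not: why rarefying microbiome data is inadmissible*, PLoS Comput. Biol. **10**, e1003531 (2014).

[11] S. Favaro and Z. Naulet, *Near-optimal estimation of the unseen under regularly varying tail populations*, arXiv:2104.03251.

[12] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975).

[13] A. L. Levin and D. S. Lubinsky, *Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights*, Constr. Approx. **8**, 463 (1992).

[14] E. A. Rakhmanov, *On asymptotic properties of polynomials orthogonal on the real axis*, Math. USSR-Sb. **47**, 155 (1984).

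[15] B. Roos, *Refined total variation bounds in the multivariate and compound Poisson approximation*, ALEA **14**, 337 (2017); arXiv:1509.04167.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Sec. 2.7.4.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Relat. Fields **113**, 221 (1999).

[18] P. Valiant, *Testing symmetric properties of distributions*, SIAM J. Comput. **40**, 1927 (2011).

[19] W. Hoeffding, *A combinatorial central limit theorem*, Ann. Math. Statist. **22**, 558 (1951).

[20] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc. **9**, 29 (1934).
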